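# HURDLE RATES FOR A NEW ASSET IN LONG-TERM GROWTH OPTIMIZATION WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

We determine when one more log-normal asset raises the long-run growth rate of an investor who trades a bank account and $n$ correlated stocks with proportional costs, without borrowing or short sales. The existing market is assumed to satisfy an interior condition. If its Merton point is interior, this condition holds for small costs, and for all costs when $n=1$. The new asset is useful exactly when its expected return exceeds a hurdle rate. The hurdle is concave in the logarithmic cost of trading the asset and becomes constant at a finite critical cost. Above that cost, a return exceeding the hurdle by $\delta$ adds only $\exp(-(C+o(1))/\delta)$ to the growth rate, and we identify $C$. For small costs and nonzero beta, the critical cost is asymptotically the cost of trading the asset's beta portfolio. For $n=1$ and positive beta, the hurdle is computed by quadratures. In that case, at positive costs below the critical one, the gain follows a power law in $\delta$ whose exponent can be any number in $[2,\infty)$.

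KEY WORDS: singular ergodic stochastic control, portfolio selection, transaction costs, liquidity premium, principal eigenvalue, critical exponent

## 1. INTRODUCTION

An investor holds a bank account and $n$ log-normal stocks, called the *core*, and pays proportional costs on every trade. A further asset is offered, with excess return $m$, vector of betas $\beta$ on the stocks, and residual volatility $\sigma>0$. Should it be bought, and how much growth does it add? Without costs, and with an interior Merton point, the answer is classical. The asset is bought when $m$ exceeds $\beta\cdot\alpha$, where $\alpha$ is the vector of excess returns of the stocks, and a small surplus $\delta$ adds $\delta^2/2\sigma^2$.

For a single stock, the problem with costs is solved in Taksar, Klass, and Assaf (1988) and, with consumption, in Davis and Norman (1990). Akian, Sulem, and Taksar (2001), hereafter AST, characterize the optimal growth rate for any $n$ by a variational inequality. Their Proposition 9.1 answers our question when the core is the bank alone. The stock is bought exactly when the Merton investor buys it, whatever the cost. Their equation (9.17) also implies that the gain is exponentially small near this threshold.

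For several stocks, research has concentrated on the no-transaction region and on small costs; see Chen and Dai (2013), Possamaï, Soner, and Touzi (2015), and Chen and Qian (2026). Jeon, Kim, and Oh (2026) construct the long-run optimal policy for two stocks and power utility, under a condition ensuring that both are held. Bichuch and Guasoni (2018) and Hobson, Tse, and Zhu (2019) treat markets in which only one risky asset is costly to trade. To our knowledge, the boundary between holding and not holding an asset has not been determined when the rest of the portfolio is also costly to rebalance.

A third line of work concerns the return that compensates for illiquidity. Constantinides (1986) finds it to be small for an asset that is already held, and Gerhold et al. (2014) show that it is of order $\varepsilon^{2/3}$ for a cost $\varepsilon$. Amihud and Mendelson (1986) derive a concave relation between return and spread from investors with different horizons. Luttmer (1996) and De Roon, Nijman, and Werker (2001) study pricing and spanning inequalities with costs over given holding periods.

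In this paper we answer the entry question in the model of AST, for any $n$, under the interior condition (2.3). Let $\ell$ be the logarithmic round-trip cost of the new asset. After formulating the problem (Section 2), we associate a principal eigenvalue and eigenfunction with the optimal core portfolio (Section 3). They define a return $m_\infty$, a cost $\ell_c$, and an entropy rate $h$. The results are as follows.

- The asset adds growth exactly when $m>m_c(\ell)$. The hurdle $m_c$ is concave, increases strictly up to $\ell_c$, and equals $m_\infty$ from there on (Section 4).
- For $\ell\ge\ell_c$, a surplus $\delta\downarrow0$ adds $\exp(-(h(\ell-\ell_c)+o(1))/\delta)$ (Section 5).
- If the core costs $\ell_i$ are of order $\varepsilon$ and $\beta\ne0$, then $\ell_c=\sum_i|\beta_i|\ell_i+O(\varepsilon^{4/3})$. An asset that is cheaper than this by a fixed factor has a hurdle below $\beta\cdot\alpha$ by an amount of exact order $\varepsilon^{1/3}$ (Section 6). The liquidity premium for entering the portfolio is thus of larger order than the premium for an asset already held.
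- For $n=1$ and $\beta>0$, the hurdle is explicit. If $0<\ell<\ell_c$, the gain is a power of $\delta$ whose exponent depends continuously on the market and can be any number in $[2,\infty)$ (Section 7).

For $n\ge2$ and $\ell<\ell_c$, we obtain the hurdle but not the order of the gain.

Several tools are borrowed. The price systems of Section 2 are those of Jouini and Kallal (1995), and the eigenfunction decomposition is that of Hansen and Scheinkman (2009). Lemma 3.1 uses the convexity argument of Kingman (1961). Lemma 3.2 and Proposition 3.3 have close counterparts for two stocks in Jeon et al. (2026). Section 5 follows the pattern of Stein's lemma (see Cover and Thomas 2006). The exponent in Section 7 is of the type found by Kesten (1973) and by Derrida and Hilhorst (1983).

## 2. FORMULATION OF THE PROBLEM

Let $w$ be an $n$-dimensional Brownian motion, $n\ge1$, with positive definite covariance matrix $a$. Let $B$ be an independent standard Brownian motion, and $(\mathcal F_t)$ the augmented filtration of $(w,B)$. The bank account is the unit of account, and stock positions are valued at their selling prices. The commissions $\lambda_i$ on purchases and $\mu_i$ on sales then enter only through
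$$\ell_i=\log\frac{1+\lambda_i}{1-\mu_i}>0 .$$
The core position $X=(X_0,\dots,X_n)$ starts from $X(0^-)=x$ and satisfies
$$dX_0=\sum_{i=1}^n(d\mathcal M_i-e^{\ell_i}d\mathcal L_i),\qquad dX_i=X_i(\alpha_i\,dt+dw_i)+d\mathcal L_i-d\mathcal M_i. \tag{2.1}$$
The purchases $\mathcal L_i$ and sales $\mathcal M_i$ are adapted, nondecreasing, and càdlàg. A policy is *admissible* if $X$ stays in $\mathcal S=\mathbb R_+^{n+1}$. With $\rho(x)=\sum_{i=0}^nx_i$, the optimal growth rate is
$$\pi=\sup\liminf_{T\to\infty}T^{-1}E\log\rho(X(T)). \tag{2.2}$$
It does not depend on $x\neq0$. The prices are $P_0=1$ and $P_i(t)=\exp((\alpha_i-a_{ii}/2)t+w_i(t))$.

When a vector or matrix indexed by $0,\dots,n$ is paired with $\alpha$, $\beta$, $a$, or $w$, the index $0$ is dropped. Set $\Delta=\{y\in\mathcal S:\rho(y)=1\}$ and $H(y)=\alpha\cdot y-\frac12y\cdot ay$. The Merton point $y^*$ is $a^{-1}\alpha$, completed so that $\rho(y^*)=1$, and $\pi^*=H(y^*)$. Throughout we assume the *interior condition*
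$$\pi>\max_{\partial\Delta}H. \tag{2.3}$$
If $y^*\in\operatorname{int}\Delta$, it holds for small costs (Section 6), and for all costs when $n=1$ (Section 7).

The new asset has price
$$dP=P(m\,dt+\beta\cdot dw+\sigma\,dB),\qquad P(0)=1,\quad\sigma>0 . \tag{2.4}$$
It is traded under the same rules, with cost $\ell\ge0$. We write $\pi+G(m,\ell)$ for the optimal growth rate of the enlarged market, so that $G\ge0$ is the gain. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\mathbf e_0,\dots,\mathbf e_n$ be the unit vectors. The *trade directions* $\mathbf d$ are $\mathbf e_0-\mathbf e_i$ and $\mathbf e_i-e^{\ell_i}\mathbf e_0$. Let
$$AV=\tfrac12\sum_{i,j=1}^na_{ij}x_ix_jV_{ij}+\sum_{i=1}^n\alpha_ix_iV_i ,$$
where subscripts on $V$ denote derivatives.

**PROPOSITION 2.1** (AST, Sections 4 and 7). *There is a continuous concave function $V$ on $\mathcal S\setminus\{0\}$ with the following properties.*

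(i) *$V-\log\rho$ is bounded and homogeneous of degree $0$. The function $V$ is nondecreasing in each variable, and no trade increases it.*

(ii) *Along a sequence $\gamma\to0$, $V$ is the limit of $V^\gamma-V^\gamma(\mathbf e_0)$, where $V^\gamma(x)=\sup\int_0^\infty\gamma e^{-\gamma t}E\log\rho(X(t))\,dt$.*

(iii) *In $\operatorname{int}\mathcal S$, $V$ is a viscosity solution of $\max(AV-\pi,\max_{\mathbf d}\partial_{\mathbf d}V)=0$.*

(iv) *$V(x)+\pi t=\sup EV(X(t))$ for all $t$. In particular, $V(X(t))-\pi t$ is a supermartingale, in the extended sense, under every admissible policy.*

These suprema are unchanged if core policies are adapted to $w$ alone, as one sees by freezing the path of $B$.

Let $\mathcal Q=\{q\in\mathbb R^{n+1}:0<q_0\le q_i\le e^{\ell_i}q_0,\ 1\le i\le n\}$.

**LEMMA 2.2.** *Let $q$ be an adapted càdlàg process in $\mathcal Q$ such that each $q_iP_i$ is a supermartingale. For every admissible $X$, the process $q\cdot X$ is a supermartingale with initial value at most $q(0)\cdot x$. The analogous statement holds in the enlarged market.*

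*Proof.* Integration by parts gives
$$d(q\cdot X)=\sum_{i=0}^n\frac{X_i(t^-)}{P_i(t)}\,d(q_iP_i)-\sum_{i=1}^n\big[(e^{\ell_i}q_0-q_i)\,d\mathcal L_i+(q_i-q_0)\,d\mathcal M_i\big]. \tag{2.5}$$
Thus $q\cdot X$ is a nonnegative local supermartingale. □

## 3. THE OPTIMAL CORE PORTFOLIO

We need a spectral theory for the optimal core portfolio. The arguments below require no smoothness of the boundary of the no-transaction region.

### 3.1. The Potential Function

**LEMMA 3.1.** *In $\operatorname{int}\mathcal S$, the gradient $DV$ is locally Lipschitz, takes values in $\mathcal Q$, and satisfies $DV(x)\cdot x=1$. For every $x\in\mathcal S\setminus\{0\}$ there is $\bar q\in\mathcal Q$ such that $\bar q\cdot x=1$ and*
$$V(x')\le V(x)+\log(\bar q\cdot x')\quad\text{for all }x'. \tag{3.1}$$
*In particular, $e^V$ is concave.*

*Proof.* Call a policy elementary if it trades at finitely many fixed dates. Each of its trades consists of selling fractions of the stock positions and then spending fractions of the cash. Keep these fractions fixed as random variables. The policy is then admissible from every $x$, and its wealth is $\sum_ic_i(t,\omega)x_i$ with $c_i>0$. The logarithm of this sum is convex in $(\log x_0,\dots,\log x_n)$. So is the supremum $V^\gamma_{\rm el}$ over elementary policies, which is therefore continuous in $\operatorname{int}\mathcal S$.

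Now take any admissible policy from $x$. Starting from $x+2\varepsilon\mathbf e_0$, copy its share holdings at the dates $k/j\le j$, and stop trading for good if cash would fall below $\varepsilon$. Prices are continuous and holdings have finite variation, so the extra cash needed tends to $0$, locally uniformly in time, as $j\to\infty$. Fatou's lemma gives $V^\gamma(x)\le V^\gamma_{\rm el}(x+2\varepsilon\mathbf e_0)$. Hence $V^\gamma=V^\gamma_{\rm el}$ in $\operatorname{int}\mathcal S$, and $V$ is convex in logarithmic coordinates.

Being concave and locally semiconvex, $V$ is locally $C^{1,1}$. The other properties of $DV$ follow from Proposition 2.1(i). For (3.1), take for $\bar q$ a limit of gradients at points tending to $x$, apply the supergradient inequality at $tx'$, and optimize over $t>0$. □

Define, for $0\le i,j\le n$,
$$p_i=x_iV_i,\qquad \xi_i=\log(V_i/V_0),\qquad \Gamma_{ij}=-x_ix_jV_{ij}-p_ip_j .$$
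These functions are homogeneous of degree $0$. The vector $p\in\Delta$ gives the portfolio weights at marginal prices, and $p_i$ is comparable to $x_i/\rho(x)$. The vector $\xi=(\xi_1,\dots,\xi_n)$ lies in $K=\prod_i[0,\ell_i]$. The matrix $\Gamma$, defined almost everywhere, is positive semidefinite because $e^V$ is concave, and each of its rows $\Gamma_i$ sums to $0$. Consequently
$$AV=H(p)-\tfrac12\operatorname{tr}(a\Gamma)\le H(p),\qquad |\Gamma|\le C\operatorname{tr}(a\Gamma). \tag{3.2}$$
Let $\mathcal O=\{y\in\operatorname{int}\Delta:\xi(y)\in\operatorname{int}K\}$, and let $\mathsf{NT}$ be its closure.

**LEMMA 3.2.** (i) *On the cone over $\mathcal O$, $V$ is analytic and*
$$\tfrac12\operatorname{tr}(a\Gamma)=H(p)-\pi. \tag{3.3}$$
*The set $\mathsf{NT}$ is compact in $\operatorname{int}\Delta$, and $\Gamma$ is bounded on $\mathcal O$.*

(ii) *If $x/\rho(x)\in\mathcal O$ and $DV(x')=DV(x)$, then $x'=x$.*

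(iii) *$AV<\pi$ almost everywhere outside the cone over $\mathcal O$.*

*Proof.* (i) On this cone $AV=\pi$ in the viscosity sense. In the variables $\zeta_i=\log(x_i/x_0)$ this is an elliptic equation with constant coefficients for $V-\log x_0$. Hence $V$ is analytic and (3.3) holds. In particular $H(p)\ge\pi$, and (2.3) keeps $p$ away from $\partial\Delta$.

(ii) Suppose $x'\ne x$. By concavity, $DV$ is constant on $[x,x']$. Every point with this gradient lies in the cone over $\mathcal O$, where $V$ is analytic. So $DV$ is constant on the whole intersection of the line through $x,x'$ with $\operatorname{int}\mathcal S$. This intersection lies in the hyperplane $\{x'':DV(x)\cdot x''=1\}$, so it ends on $\partial\mathcal S\setminus\{0\}$. This contradicts (i).

(iii) It suffices to consider $F=\{\partial_{\mathbf d}V=0\}$ for a trade direction $\mathbf d$. The function $\partial_{\mathbf d}V$ is nonpositive and nonincreasing along $\mathbf d$. Thus a line parallel to $\mathbf d$ that meets $F$ does so in an interval with one end on $\partial\mathcal S\setminus\{0\}$. Moreover $V(x-t\mathbf d)=V(x)$ for $x\in F$, $t\ge0$, and $x-t\mathbf d\in\operatorname{int}\mathcal S$.

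The first and second derivatives of a $C^{1,1}$ function vanish almost everywhere on its zero set. So for each $t$, the values of $DV$ and $D^2V$ at $x-t\mathbf d$ and at $x$ agree for almost all such $x$. By Fubini's theorem, on almost every line $AV$ coincides almost everywhere in the interval with a polynomial. Near the end on $\partial\mathcal S$ we have $AV\le H(p)<\pi$, so the polynomial equals $\pi$ at finitely many points at most. Finally, $AV\le\pi$ almost everywhere because $V$ is a supersolution. □

### 3.2. The Optimal Process

**PROPOSITION 3.3.** *For each $x\in\operatorname{int}\mathcal S$ there is a unique admissible $X$ such that $V(X(t))-\pi t$ is a martingale with initial value $V(x)$. It is adapted to $w$. Set $Y=X/\rho(X)$ and $q=DV(X)$.*

(i) *$Y(t)\in\mathsf{NT}$ for all $t\ge0$, and $Y(t)\in\mathcal O$ for almost all $t$. No trade occurs while $Y\in\mathcal O$.*

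(ii) *The process $q$ is continuous, $q(0)=DV(x)$, and*
$$dV(X)=\pi\,dt+p\cdot dw,\qquad \frac{d(q_iP_i)}{q_iP_i}=(v_i-p)\cdot dw,\qquad v_i=\mathbf e_i-\frac{\Gamma_i}{p_i}. \tag{3.4}$$

(iii) *If $x^k\to x$, then $X^k\to X$ locally in $dt\otimes dP$ measure, and $q^k(\tau)\to q(\tau)$ in probability for every bounded stopping time $\tau$. The process $Y$ is strong Markov.*

(iv) *$\xi$ is a homeomorphism from $\mathcal O$ onto $\operatorname{int}K$.*

*Proof.* *Step 1: existence.* Choose policies adapted to $w$ with $EV(X^k(k))\ge V(x)+\pi k-1/k$. By Proposition 2.1(iv), $EV(X^k(t))\ge V(x)+\pi t-1/k$ for $t\le k$. Under the risk-neutral measure on $[0,T]$, the expected fees of any admissible policy are at most $\rho(x)$. So the numbers of shares traded up to $T$ are bounded in probability, uniformly over policies.

A sequence of nonnegative random variables whose convex hull is bounded in probability has forward convex combinations converging almost surely to a finite limit (Delbaen and Schachermayer 1994, Lemma A1.1). Apply this diagonally to the cumulative numbers of shares bought and sold at rational times. The right-continuous version of the limit is admissible. Concavity and the uniform integrability of $V(X^k(t))^+$ give $EV(X(t))\ge V(x)+\pi t$ outside a countable set of times. Hence the supermartingale is a martingale.

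The next three steps apply to any $X$ with this martingale property.

*Step 2: $Y$ stays away from $\partial\Delta$.* For fixed $\bar q\in\mathcal Q$, trades do not increase $\bar q\cdot X$. Thus
$$d\log(\bar q\cdot X)\le H(\bar p)\,dt+\bar p\cdot dw,\qquad \bar p_i=\frac{\bar q_iX_i}{\bar q\cdot X}. \tag{3.5}$$
Take $\bar q$ from (3.1) at $X(t)$. Then $\pi r\le E[\int_t^{t+r}H(\bar p)\,ds\mid\mathcal F_t]$, and $r\downarrow0$ gives $H(\bar p(t))\ge\pi$. By (2.3) and right continuity, $Y$ stays in a fixed compact subset of $\operatorname{int}\Delta$.

*Step 3: occupation of $\mathcal O$.* The process $\zeta=(\log(X_i/X_0))_{i\ge1}$ is $w$ plus a process of finite variation. Let $\tau$ be the first time this variation exceeds a given level, capped at $T$. For $g\in C_c^\infty(\mathbb R^n)$, let $f$ be the bounded solution of $f-\frac12\operatorname{tr}(aD^2f)=g$. Itô's formula on $[0,\tau)$ and the Sobolev inequality give
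$$\Big|E\int_0^\tau g(\zeta)\,dt\Big|\le C\|f\|_{C^1}\le C\|g\|_{L^{2n}} .$$
So $\zeta$ spends no time in a given Lebesgue null set.

By mollification in $\zeta$, Itô's formula therefore holds for $V$. It writes $V(X(t))-V(x)-\pi t$ as the sum of $\int p\cdot dw$, of $\int(AV-\pi)\,ds$, and of nonpositive trading terms. The last two parts are nonincreasing, so they vanish. Lemma 3.2(iii) gives $Y\in\mathcal O$ for almost all $t$, and right continuity gives $Y\in\mathsf{NT}$ for all $t$.

*Step 4: marginal prices.* The process $X+\varepsilon P_i\mathbf e_i$ is admissible, so $\varepsilon^{-1}(V(X+\varepsilon P_i\mathbf e_i)-V(X))$ is a supermartingale. Letting $\varepsilon\downarrow0$, so is $q_iP_i$. Since $q\cdot X=1$, all the nonincreasing parts of (2.5) vanish. As $X_i(t^-)>0$, each $q_iP_i$ is a local martingale, and hence is continuous. Also no trade occurs on the open set of times at which $\xi\in\operatorname{int}K$. This set has full measure, and Itô's formula on it gives (3.4).

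For small $z$ we have $V(X(0)+z)\le V(x+z)$, with equality at $z=0$. Hence $q(0)=DV(x)$.

*Step 5: uniqueness and continuity.* Set $\mathcal B(x,x')=V(x)+DV(x)\cdot x'-1-V(x')\ge0$. If $X$ and $X'$ have the martingale property, Lemma 2.2 gives
$$E\,\mathcal B(X(\tau),X'(\tau))\le\mathcal B(x,x')$$
for bounded $\tau$. On the cone over $\mathsf{NT}$, the function $\mathcal B(x,\cdot)$ has compact sublevel sets and vanishes only where $DV=DV(x)$. With Step 3 and Lemma 3.2(ii), this gives uniqueness and both convergences in (iii). After a stopping time, $X$ has the martingale property from its current position. Uniqueness and homogeneity then give the strong Markov property of $Y$.

*Step 6: proof of* (iv). The set $\mathcal O$ is nonempty by Step 3, and $\xi$ is injective on it by Lemma 3.2(ii). The image is open by invariance of domain. It is closed in $\operatorname{int}K$ because $\mathsf{NT}$ is compact in $\operatorname{int}\Delta$. □

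### 3.3. The Principal Eigenvalue

Write $E_y$ for expectation when the optimal core starts from $y$. The selling price of the new asset, measured in marginal utility, is
$$M(t)=\frac{q_0(t)P(t)}{q_0(0)} .$$
With $\eta=p+\Gamma_0/p_0$, (3.4) gives
$$\frac{dM}{M}=(m-\beta\cdot a\eta(Y))\,dt+(\beta-\eta(Y))\cdot dw+\sigma\,dB. \tag{3.6}$$
The coefficients are bounded. So $M$ has moments of all real orders on bounded time intervals, uniformly in $y$.

**PROPOSITION 3.4.** *For $s\in\mathbb R$ and $t>0$, the operator $\mathcal T^s_tf(y)=E_y[M(t)^sf(Y(t))]$ is compact on $C(\mathsf{NT})$, and it maps nonzero nonnegative functions to strictly positive ones. There are a number $\Lambda(s)$ and a continuous $\varphi_s>0$, unique up to a factor, such that $\mathcal T_t^s\varphi_s=e^{\Lambda(s)t}\varphi_s$ for all $t>0$. The function $\Lambda$ is convex and analytic.*

*Proof.* Let $|f|\le1$ and $g(t,y)=\mathcal T_t^sf(y)$. In $\mathcal O$ the process $\zeta$ is a Brownian motion with drift, and the coefficients in (3.6) are smooth. So $g$ solves a linear parabolic equation in $(0,\infty)\times\mathcal O$. By interior estimates, these functions $g$ are locally equicontinuous there. Next,
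$$g(t,y)=\frac2t\int_0^{t/2}E_y\big[M(r)^sg(t-r,Y(r))\big]\,dr .$$
Proposition 3.3(i) and (iii) extend the equicontinuity of $g(t,\cdot)$ to every point of $\mathsf{NT}$. This proves compactness.

If $f\ge0$ is nonzero, then $g>0$ on $(0,\infty)\times\mathcal O$, since $\mathcal O$ is connected and dense in $\mathsf{NT}$. The displayed formula extends positivity to $\mathsf{NT}$.

By the theorem of Krein and Rutman (1948), the spectral radius of $\mathcal T_1^s$ is a simple isolated eigenvalue, and the only one with a positive eigenfunction. The operators $\mathcal T_t^s$ commute, so this eigenfunction serves for all $t$. Convexity follows from Hölder's inequality. Finally, $s\mapsto\mathcal T_1^s$ is analytic in operator norm, so its simple isolated eigenvalue is analytic (Kato 1966, Chap. VII). □

The return $m$ enters $M$ only through the factor $e^{mt}$. Let $m_\infty$ be the value of $m$ for which $\Lambda(1)=0$. From now on $\Lambda$ refers to $m=m_\infty$. Set $\varphi=\varphi_1$ and
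$$\ell_c=\log\frac{\max\varphi}{\min\varphi},\qquad h=\Lambda'(1). \tag{3.7}$$
The function $\Lambda(s)-\sigma^2s(s-1)/2$ is convex and vanishes at $0$ and $1$. Hence $h\ge\sigma^2/2>0$.

The process $N(t)=e^{(m_\infty-m)t}M(t)\varphi(Y(t))/\varphi(y)$ is a martingale with mean one. On each finite horizon it is the density of a probability $\hat P_y$. For bounded $\tau$,
$$E_yM(\tau)=\varphi(y)\,\hat E_y\big[e^{(m-m_\infty)\tau}/\varphi(Y(\tau))\big]. \tag{3.8}$$

We use two properties of $\hat P$. By Proposition 3.4, for every nonempty open $O\subset\mathsf{NT}$,
$$\inf_yP_y(Y(1)\in O)>0,\qquad\inf_y\hat P_y(Y(1)\in O)>0. \tag{3.9}$$
Also $\hat E_yN(t)^s\le C_se^{\Lambda(1+s)t}$. Chernoff's bound with small $|s|$ gives, for every $\varepsilon>0$,
$$\sup_y\hat P_y\big(|\log N(t)-ht|>\varepsilon t\big)\to0\quad\text{as }t\to\infty. \tag{3.10}$$

## 4. THE HURDLE RATE

Set
$$u_m(y)=\sup_\tau E_yM(\tau),\qquad L(m)=\log\sup_{y\in\mathsf{NT}}u_m(y),$$
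where $\tau$ ranges over bounded stopping times. These quantities do not depend on $\sigma\in\mathbb R$. To see this, absorb $\exp(\sigma B(t)-\sigma^2t/2)$ in a change of measure and freeze the path of $B$.

**THEOREM 4.1.** *Assume (2.3). Then $G(m,\ell)=0$ if and only if $L(m)\le\ell$. There is a finite hurdle rate $m_c(\ell)$, independent of $\sigma$, such that*
$$G(m,\ell)>0\iff m>m_c(\ell).$$
*The function $m_c$ is concave on $[0,\infty)$, strictly increasing on $[0,\ell_c]$, and equal to $m_\infty$ on $[\ell_c,\infty)$. Moreover $m_c(0)=\inf_{\mathcal O}\beta\cdot a\eta$.*

The proof rests on two bounds, which are used again later. The first estimates the gain by the entropy of a change of drift in $B$.

**LEMMA 4.2.** *Let $\theta$ be a bounded progressive process, and let $dZ=-Z\theta\,dB$, $Z(0)=1$. Suppose that*
$$E[Z(\tau)M(\tau)\mid\mathcal F_t]\le e^\ell Z(t)M(t)$$
*for all $t$ and all bounded stopping times $\tau\ge t$. Then $G(m,\ell)\le\frac12\sup_tE\theta(t)^2$.*

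*Proof.* Let $U$ be the Snell envelope of $ZM$ on $[0,T]$, so that $ZM\le U\le e^\ell ZM$. The processes $Zq_iP_i$ are martingales, because $Z$ is driven by $B$ and $q_iP_i$ by $w$. Apply Lemma 2.2 in the enlarged market, with prices $Zq_i$ for the core and $q_0(0)U/P$ for the new asset. The wealth $W$ of any admissible policy satisfies $E[Z(T)q_0(T)W(T)]\le C$. By Jensen's inequality,
$$E\log W(T)\le C-E\log q_0(T)-E\log Z(T).$$
Since $\log q_0+V(X)$ is bounded, the right side is $\pi T+\frac12\int_0^TE\theta^2dt+O(1)$. □

The second bound comes from repeated small purchases.

**LEMMA 4.3.** *Let $O\subset\mathsf{NT}$ be closed, and suppose that $Y$ hits $O$ by time $1$ with probability bounded below uniformly in the starting point. There are $c,C,z_0>0$, independent of $m$, such that for $0<z\le z_0$, $T>0$, and every stopping rule $\tau\le T$,*
$$G(m,\ell)\ge\frac c{1+T}\inf_x\Big\{E_x\big(zM(\tau)-Cz^2M(\tau)^2\big)^+-e^\ell z-Cz^2\Big\}. \tag{4.1}$$
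*The infimum is over the positions $x=y-e^\ell z\,\mathbf e_0/V_0(y)$ with $y\in O$.*

*Proof.* Work in cycles of length $1+T$, following the optimal core process between interventions. If $Y$ hits $O$ within the first unit of time, at a position $x^-$, spend $e^\ell z/V_0(x^-)$ of cash on the new asset. By Lemma 3.1, $V$ of the core falls by at most $e^\ell z+Cz^2$.

Restart the core and $M$ from the new position, and sell the asset after time $\tau$. Concavity gives $q_0(0)\ge V_0(x^-)$, so the proceeds are at least $zM(\tau)/q_0(\tau)$. For $x$ in the cone over $\mathsf{NT}$ and $r\ge0$, Lemma 3.1 and monotonicity give
$$V(x+r\mathbf e_0/V_0(x))-V(x)\ge(r-Cr^2)^+ .$$

Between interventions $V(X)-\pi t$ is a martingale. If the infimum in (4.1) is positive, each cycle therefore raises $EV(X)-\pi t$ by at least $c$ times that infimum. Within a cycle this expectation falls by a bounded amount at most, and log wealth is at least $V(X)-C$. This proves (4.1). □

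*Proof of Theorem 4.1.* If $L(m)\le\ell$, the Markov property shows that Lemma 4.2 applies with $\theta=0$. Hence $G=0$.

If $L(m)>\ell$, then $E_yM(\tau)>e^\ell$ for some $y\in\mathsf{NT}$ and some bounded $\tau$. Keep $\tau$ fixed as a functional of the Brownian path. By Proposition 3.3(iii), $E_yM(\tau)$ is continuous in $y$, so it exceeds $e^\ell+c$ on a nonempty open subset of $\mathcal O$. Take a closed ball in this subset for $O$. Then (3.9) and Lemma 4.3 with small $z$ give $G>0$.

The function $L$ is a supremum of finite convex nondecreasing functions of $m$. It is therefore convex, nondecreasing, and lower semicontinuous. We evaluate it in three cases.

- If $m\le\inf_{\mathcal O}\beta\cdot a\eta$, then $M$ is a supermartingale and $L(m)=0$. For larger $m$, $M$ has positive drift on some ball in $\mathcal O$, so $L(m)>0$.
- If $m>m_\infty$, then (3.8) gives $L(m)=\infty$.
- If $m=m_\infty$, then (3.8) gives $L\le\ell_c$. For equality, start at a maximum point of $\varphi$ and use (3.9) to stop near a minimum point, with $\hat P$-probability close to one.

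Hence $\{L\le\ell\}$ is a half-line $(-\infty,m_c(\ell)]$, and $m_c(\ell)=m_\infty$ exactly when $\ell\ge\ell_c$. Convexity of $L$ makes $m_c$ concave. A concave nondecreasing function increases strictly until it reaches its maximum. □

**REMARK 4.4.** Finitely many candidates can be tested one at a time, even if their residual risks are correlated. If each is at or below its own hurdle, use all their Snell envelopes together in Lemma 2.2. This shows that no policy combining them adds growth.

## 5. THE GAIN ABOVE THE CRITICAL COST

Beyond $\ell_c$, the cost has no effect on whether the asset is bought. It determines instead how much the asset is worth.

**THEOREM 5.1.** *Assume (2.3) and $\ell\ge\ell_c$. Then*
$$\lim_{\delta\downarrow0}\ \delta\log G(m_\infty+\delta,\ell)=-h\,(\ell-\ell_c).$$

The asset must be held for about $T=(\ell-\ell_c)/\delta$ to repay its cost. Over that time, its expected value comes from paths on which $N$ grows by $e^{hT}$. A stake much larger than $e^{-hT}$ would no longer be small on those paths.

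For the upper bound we change the drift of $B$ only after rare events, which we call alarms.

**LEMMA 5.2.** *Let $I_j\in\mathcal F_j$, $j=0,1,\dots$, be events of probability at most $\chi$. Let $\varrho_t$ be the first integer $j\ge t$ at which $I_j$ occurs. Suppose that $E[M(\tau)\mid\mathcal F_t]\le e^\ell M(t)$ for all $t$ and all bounded stopping times with $t\le\tau\le\varrho_t$. Then $G(m,\ell)\le C\chi$, with $C$ locally bounded in $m$.*

*Proof.* Choose $\theta_0>0$ so that $m-\beta\cdot a\eta-\sigma\theta_0\le-\ell$ on $\mathcal O$. Set $\theta=\theta_01_{I_j}$ on $[j,j+1)$. Let $Z$ be as in Lemma 4.2, and let $U$ be the Snell envelope of $ZM$ on $[0,J]$, with $J$ an integer. We show by backward induction over unit intervals that $U\le e^\ell ZM$, and that $U(j)=Z(j)M(j)$ on $I_j$. Both statements hold at time $J$.

On $I_j$, the process $e^{\ell(t-j)}Z(t)M(t)$ is a supermartingale on $[j,j+1]$. It dominates $ZM$, and it dominates $U$ at $j+1$. Hence it dominates $U$ on the interval, which gives both statements.

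Off $I_j$, let $t\in[j,j+1)$. Then $Z$ is constant from $t$ to $\varrho_t\wedge J$, and $U=ZM$ at the latter time. The hypothesis gives $U(t)\le e^\ell Z(t)M(t)$.

Lemma 4.2 now yields $G\le\theta_0^2\chi/2$. □

*Proof of Theorem 5.1.* Let $m=m_\infty+\delta$.

*Upper bound.* Since $G$ is locally bounded, we may suppose $\ell>\ell_c$. Fix a small $\varepsilon>0$ and set $T=\lfloor(\ell-\ell_c-\varepsilon)/\delta\rfloor$. Let $I_j$ be empty for $j<T$, and otherwise let
$$I_j=\{N(j)\ge e^{(h-\varepsilon)T}N(j-T)\}.$$
Markov's inequality gives $P(I_j)\le e^{-(h-\varepsilon)T}$. Under $\hat P$, by (3.10), the probability that $I_j$ fails given $\mathcal F_{j-T}$ is at most a number $o_T$ tending to $0$.

Test the successive windows of length $T$ that follow $\lceil t\rceil$. For $t\le\tau\le\varrho_t$, (3.8) gives
$$\frac{E[M(\tau)\mid\mathcal F_t]}{M(t)}\le e^{\ell_c}\sum_{k\ge1}o_T^{k-1}e^{\delta(1+kT)}\le\frac{e^{\ell-\varepsilon+\delta}}{1-o_Te^\ell}\le e^\ell$$
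when $\delta$ is small. Lemma 5.2 gives $G\le Ce^{-(h-\varepsilon)T}$.

*Lower bound.* Now set $T=\lceil(\ell-\ell_c+4\varepsilon)/\delta\rceil$. Take for $O$ a closed ball in the open set $O_1=\{y\in\mathcal O:\varphi(y)>e^{-\varepsilon}\max\varphi\}$. Let $\tau$ be the first integer in $[T,T+J]$ at which $\varphi(Y)<e^\varepsilon\min\varphi$, or $T+J$ if there is none. Set
$$F=\{\varphi(Y(\tau))<e^\varepsilon\min\varphi,\ N(\tau)\le e^{(h+\varepsilon)T}\}.$$
By (3.9) and (3.10), we can fix $J$ so that $\hat P_y(F)\ge e^{-\varepsilon}$ for all $y$ and all small $\delta$. For $y\in O_1$ it follows that
$$E_y[M(\tau);F]\ge e^{\ell_c-2\varepsilon}e^{\delta T}e^{-\varepsilon}\ge e^{\ell+\varepsilon}.$$

On $F$ we have $M(\tau)\le Ce^{(h+\varepsilon)T}$. With $z=e^{-(h+2\varepsilon)T}$, the infimum in (4.1) is therefore at least $z(e^{\ell+\varepsilon}-e^\ell-o(1))$. Hence $G\ge cT^{-1}e^{-(h+2\varepsilon)T}$.

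Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$ in both bounds. □

## 6. SMALL TRANSACTION COSTS

Let $\ell_\beta=\sum_{i=1}^n|\beta_i|\ell_i$. To first order, this is the cost of a round trip in the portfolio of core stocks that replicates the systematic risk of the new asset.

**THEOREM 6.1.** *Suppose that $y^*\in\operatorname{int}\Delta$, $\beta\ne0$, and $\ell_i=\varepsilon\bar\ell_i$ with fixed $\bar\ell_i>0$. For small $\varepsilon$, (2.3) holds, and:*

(i) $\ell_c=\ell_\beta+O(\varepsilon^{4/3})$.

(ii) *$|m_c(\ell)-\beta\cdot\alpha|\le C\varepsilon^{2/3}$ for all $\ell\ge\ell_\beta$.*

(iii) *For every $\vartheta\in(0,1)$ there is $c_\vartheta>0$ such that, for small $\varepsilon$ and $0\le\ell\le\vartheta\ell_\beta$,*
$$c_\vartheta\,\varepsilon^{1/3}\le\beta\cdot\alpha-m_c(\ell)\le C\varepsilon^{1/3}.$$

In this section constants do not depend on $\varepsilon$. We write $t_\varepsilon=\varepsilon^{2/3}$ and $\xi(t)=\xi(Y(t))$.

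Consider the policy that resets the weights to $y^*$ at the multiples of $t_\varepsilon$. It has $E|Y-y^*|^2\le Ct_\varepsilon$, and each reset costs a fraction at most $C\varepsilon|Y-y^*|$ of wealth. Hence
$$\pi^*-\pi\le C(t_\varepsilon+\varepsilon t_\varepsilon^{-1/2})\le C\varepsilon^{2/3},$$
which gives (2.3) for small $\varepsilon$. By (3.2) and (3.3),
$$|p-y^*|\le C\varepsilon^{1/3},\qquad|\Gamma|\le C\varepsilon^{2/3}\quad\text{on }\mathcal O. \tag{6.1}$$
In particular $\mathsf{NT}$ has diameter $O(\varepsilon^{1/3})$. We next show that the optimal process mixes in time $t_\varepsilon$.

**LEMMA 6.2.** (i) *For each $r>0$ there is $c>0$ such that, for all $\bar\xi\in K$ and $y\in\mathsf{NT}$,*
$$P_y\big(|\xi(t)-\bar\xi|\le r\varepsilon\text{ for some }t\le t_\varepsilon\big)\ge c .$$

(ii) *There are $c>0$ and probability measures $\nu_\varepsilon$ such that $P_y(Y(2t_\varepsilon)\in\cdot)\ge c\,\nu_\varepsilon$ for all $y\in\mathsf{NT}$.*

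*Proof.* (i) Take $\bar q=(1,e^{\bar\xi_1},\dots,e^{\bar\xi_n})$ and $\Phi(x)=\log(\bar q\cdot x)-V(x)$. The gradient of $\Phi$ in the variables $\zeta$ is $\bar p-p=O(\varepsilon)$. So the oscillation of $\Phi$ on $\mathsf{NT}$ is $O(\varepsilon^{4/3})$. By (3.4) and (3.5),
$$d\Phi(X)\le(\pi^*-\pi)\,dt+(\bar p-p)\cdot dw .$$

Let $P'$ be the measure under which $w$ has drift $-k\varepsilon^{-4/3}(\bar p-p)$ on $[0,t_\varepsilon]$, where $k>0$. Its density has second moment at most $e^{Ck^2}$. Taking expectations under $P'$ gives
$$\frac1{t_\varepsilon}E'\int_0^{t_\varepsilon}|\bar p-p|^2dt\le\frac{C\varepsilon^2}k .$$
On $\mathsf{NT}$ we have $|\xi-\bar\xi|\le C|\bar p-p|$. For large $k$, the event in (i) therefore has $P'$-probability at least $1/2$. The Cauchy–Schwarz inequality gives the bound under $P_y$.

(ii) Let $K'$ be the box concentric with $K$ and of half its size, and let $\mathcal C=\xi^{-1}(K')\cap\mathcal O$. This set is connected by Proposition 3.3(iv). In $\mathcal O$,
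$$\partial\xi_i/\partial\zeta_j=\Gamma_{0j}/p_0-\Gamma_{ij}/p_i=O(\varepsilon^{2/3}).$$
So for some $c_1>0$, every $\zeta$-ball of radius $c_1\varepsilon^{1/3}$ centered in $\mathcal C$ lies in $\mathcal O$. Since $\mathcal C$ has diameter $O(\varepsilon^{1/3})$, any two of its points are joined by a bounded number of such balls, with consecutive centers at most half a radius apart.

By (i), $Y$ reaches $\mathcal C$ by time $t_\varepsilon$ with probability at least $c$. Inside the balls, $\zeta$ is a Brownian motion with constant drift. By Brownian scaling, the law of $\zeta(2t_\varepsilon)$ dominates a constant multiple of the uniform law on a fixed ball of radius $c_1\varepsilon^{1/3}/2$. □

*Proof of Theorem 6.1.* Set $\beta_0=1-\sum_{i\ge1}\beta_i$ and $|v|_a^2=v\cdot av$. Then $q_0e^{\beta\cdot\xi}=\prod_{i=0}^nq_i^{\beta_i}$. Itô's formula and (3.4) give, at any level of costs,
$$M(t)=\mathcal E(t)\exp\Big(\beta\cdot(\xi(0)-\xi(t))+\int_0^t\big(m-\beta\cdot\alpha+k(Y)\big)\,ds\Big). \tag{6.2}$$
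Here $\mathcal E$ is the stochastic exponential of a Brownian integral with bounded integrand, and
$$2k=\Big|\sum_{i=0}^n\beta_iv_i\Big|_a^2-\sum_{i=0}^n\beta_i|v_i|_a^2-|\beta|_a^2+\sum_{i=1}^n\beta_ia_{ii}. \tag{6.3}$$
This expression vanishes when $\Gamma=0$. By (6.1), $|k|\le C\varepsilon^{2/3}$. The oscillation of $\beta\cdot\xi$ on $\mathsf{NT}$ is $\ell_\beta$, because $\xi(\mathsf{NT})=K$.

(ii) Comparing growth rates in (6.2) gives $|m_\infty-\beta\cdot\alpha|\le C\varepsilon^{2/3}$. The same formula gives $L(m)\le\ell_\beta$ for $m\le\beta\cdot\alpha-C\varepsilon^{2/3}$. Apply Theorem 4.1.

(i) Let $\psi=\varphi e^{-\beta\cdot\xi}$, normalized so that $\max\psi=1$. At $m=m_\infty$, (6.2) gives
$$\psi(y)=E_y[\mathcal E(2t_\varepsilon)\psi(Y(2t_\varepsilon))]+O(\varepsilon^{4/3}).$$
The variable $\mathcal E(2t_\varepsilon)-1$ has mean $0$ and $L^1$ norm $O(\varepsilon^{1/3})$. With Lemma 6.2(ii) we obtain
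$$\operatorname{osc}\psi\le(1-c+C\varepsilon^{1/3})\operatorname{osc}\psi+C\varepsilon^{4/3}.$$
Thus $\log\varphi=\beta\cdot\xi+O(\varepsilon^{4/3})$, which proves (i).

(iii) By (6.1), $\eta=y^*+O(\varepsilon^{1/3})$. Hence $m_c(\ell)\ge m_c(0)\ge\beta\cdot\alpha-C\varepsilon^{1/3}$.

For the other bound, fix $\vartheta<\vartheta_1<\vartheta_2<1$ and start at a maximum point of $\beta\cdot\xi$. Let $\tau$ be the first time that $\beta\cdot\xi$ has fallen by $\vartheta_2\ell_\beta$, capped at $Jt_\varepsilon$. By Lemma 6.2(i), this fall fails to occur with probability at most $(1-c)^J$. Weighting by $\mathcal E$ changes that probability by $O(\varepsilon^{1/3})$ for fixed $J$. For $J$ large and $\varepsilon$ small, Jensen's inequality in (6.2) gives
$$L(m)\ge\vartheta_1\ell_\beta-\big(|m-\beta\cdot\alpha|+C\varepsilon^{2/3}\big)J\varepsilon^{2/3}.$$
This exceeds $\vartheta\ell_\beta$ at $m=\beta\cdot\alpha-c_\vartheta\varepsilon^{1/3}$ when $c_\vartheta$ is small. □

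## 7. THE ONE-STOCK CORE

### 7.1. Explicit Computation of the Hurdle

Let $n=1$ and $y^*=\alpha/a\in(0,1)$, and write $p=p_1$. By AST (Section 9.2), $V$ is $C^2$ and $\mathsf{NT}$ is an interval $[\zeta_-,\zeta_+]$ in the variable $\zeta$. At its ends $p$ takes the values
$$y_\pm=y^*\pm\sqrt{2(\pi^*-\pi)/a}\in(0,1),$$
which their equation (9.17) determines. Since $\pi=H(y_\pm)$, (2.3) holds at every cost.

The process $\zeta$ is a Brownian motion with drift $\alpha-a/2$, reflected at $\zeta_\pm$. The equation $AV=\pi$ reads $\frac a2p'+(\alpha-\frac a2)p=\pi$, and $\eta=p'/(1-p)$. It follows that
$$\eta'=Q(\eta),\qquad\eta(\zeta_\pm)=y_\pm,\qquad Q(y)=y(y+1-2y^*).$$
Thus $\eta$ is strictly increasing. Set $Q_m(y)=Q(y)+2(m/a-\beta y)$.

**PROPOSITION 7.1.** *Let $n=1$, $y^*\in(0,1)$, and $\beta>0$. Then $\ell_c>0$ and $m_c(0)=a\beta y_-$. For each $\hat y\in(y_-,y_+]$, the equations*
$$\int_{y_-}^{\hat y}\Big(\frac1{Q_m}-\frac1Q\Big)dy=0,\qquad \ell=\int_{y_-}^{\hat y}y\,\Big(\frac1{Q_m}-\frac1Q\Big)dy \tag{7.1}$$
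*have a unique solution $(\ell,m)$ with $Q_m>0$ on $[y_-,\hat y]$. These points form the graph of $m_c$ over $(0,\ell_c]$, and $\hat y=y_+$ gives $(\ell_c,m_\infty)$.*

*Proof.* Apart from reflection terms, the drift of $Mf(\zeta)$ is $M\mathcal Gf$, where
$$\mathcal Gf=\tfrac a2f''+\big(\alpha-\tfrac a2+a\beta-a\eta\big)f'+(m-a\beta\eta)f .$$
Let $b$ be the point with $\eta(b)=\hat y$. Let $m(b)$ be the value of $m$ for which $\mathcal Gf=0$ has a positive solution on $[\zeta_-,b]$ with Neumann conditions at both ends. Normalize it by $f(b)=1$.

In self-adjoint form, $(\omega f')'=\frac2a\omega(a\beta\eta-m)f$ with $\omega>0$. The right side has integral zero and changes sign once, from negative to positive. Hence $f'<0$ on $(\zeta_-,b)$, and $a\beta y_-<m(b)<a\beta\hat y$. For $b=\zeta_+$ we have $m(b)=m_\infty$, and $f$ is a multiple of $\varphi$. In particular $\ell_c>0$.

For $b<\zeta_+$, extend $f$ by $1$ on $[b,\zeta_+]$, where then $\mathcal Gf<0$. Integrating $\mathcal Gf$ against $\omega\varphi$ gives $m(b)<m_\infty$, so $EM(t)\to0$ exponentially. The process $Mf(\zeta)$ is a supermartingale dominating $M$. It is a martingale up to the first time $\tau_b$ at which $\zeta\ge b$. Optional stopping gives
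$$u_m=f,\qquad EM(\tau_b\wedge T)\ge f-Ce^{-cT}. \tag{7.2}$$

In all cases $L(m(b))=\log f(\zeta_-)$. By continuity, $m(b)$ covers $(a\beta y_-,m_\infty]$. On this interval $L$ is the inverse of $m_c$.

Finally, $R=\eta-f'/f$ satisfies $R'=Q_m(R)$, with $R(\zeta_-)=y_-$ and $R(b)=\hat y$. So $R$ increases and $Q_m>0$ on $[y_-,\hat y]$. Changing variables to $R$ and to $\eta$ in $b-\zeta_-=\int d\zeta$ and in $\log f(\zeta_-)=\int(R-\eta)\,d\zeta$ gives (7.1). The first integral in (7.1) is strictly decreasing in $m$, which gives uniqueness. □

For $\beta=1$ and $\hat y=y_+$, the solution is $m=\alpha$, and the second equation in (7.1) becomes equation (9.17) of AST, with $\ell_c=\ell_1$.

**COROLLARY 7.2.** *Let $n=1$ and $y^*\in(0,1)$. For every $\beta$, the difference $m_\infty-\beta\alpha$ has the sign of $\beta(\beta-1)$.*

*Proof.* Here (6.3) reads $k=\frac a2\beta(1-\beta)(1-(v_1-v_0)^2)$. In $\mathcal O$ we have $v_1-v_0=p'/(p(1-p))\in(0,1)$, because $H(p)>\pi$. By (6.2), $\beta\alpha-m_\infty$ is the principal Neumann eigenvalue of a diffusion generator plus the potential $k$. It is therefore an average of $k$ with a positive weight. □

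Thus, for $0<\beta<1$, some assets that the Merton investor rejects add growth at every cost $\ell$. For $\beta>1$ or $\beta<0$, some assets that the Merton investor buys add nothing once $\ell\ge\ell_c$.

### 7.2. The Gain below the Critical Cost

Fix $0<\ell<\ell_c$. Let $m=m_c(\ell)$, and let $b<\zeta_+$ be the selling level in (7.2). Define
$$\Lambda_b(s)=\lim_{t\to\infty}t^{-1}\log E[M(t)^s;\tau_b>t].$$
This is the principal eigenvalue of a regular Sturm–Liouville problem, with a Neumann condition at $\zeta_-$ and a Dirichlet condition at $b$. It is convex and analytic in $s$, and continuous in the level $b$. The expectation is at most $Ce^{\Lambda_b(s)t}$. For starting points in a compact subset of $[\zeta_-,b)$, it is at least $ce^{\Lambda_b(s)t}$.

We have $\Lambda_b(1)\le m-m_\infty<0$, and $\Lambda_b(s)-\sigma^2s(s-1)/2$ is convex and independent of $\sigma$. Hence $\Lambda_b$ has a unique zero $\kappa$ in $(1,\infty)$.

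**THEOREM 7.3.** *Let $n=1$, $y^*\in(0,1)$, $\beta>0$, and $0<\ell<\ell_c$. Then*
$$\lim_{\delta\downarrow0}\frac{\log G(m_c(\ell)+\delta,\ell)}{\log\delta}=\max\Big(2,\frac\kappa{\kappa-1}\Big).$$
*If the core cost $\ell_1$ is small enough, this exponent takes every value in $[2,\infty)$ as $\sigma$ ranges over $(0,\infty)$.*

*Proof.* We keep $M$ for the return $m$, and write $M^\delta(t)=e^{\delta t}M(t)$ for the return $m+\delta$.

*Lower bound.* Fix $1<s<\min(\kappa,2)$. Apply Lemma 4.3 with $O=\{\zeta_-\}$, $\tau=\tau_b\wedge T$, and $T=C_1|\log\delta|$, where $C_1$ is large. The purchase moves $\zeta$ into the interval by $O(z)$, and $u_m'(\zeta_-)=0$. By (7.2),
$$EM^\delta(\tau)\ge EM(\tau)+\delta E[\tau M(\tau)]\ge e^\ell-Cz^2+c\delta .$$
Since $\Lambda_b(s)<0$, summing over unit time intervals gives $EM^\delta(\tau)^s\le C$. Also $(r-Cr^2)^+\ge r-C'r^s$ for $r\ge0$. So the infimum in (4.1) is at least $c\delta z-Cz^s$. Taking for $z$ a small multiple of $\delta^{1/(s-1)}$ gives
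$$G\ge c\,\delta^{s/(s-1)}/|\log\delta| .$$
Now let $s\uparrow\min(\kappa,2)$.

*Quadratic upper bound.* Take $\theta=\delta/\sigma$ in Lemma 4.2. Then $ZM^\delta$ satisfies (3.6) with return $m$ and residual volatility $\sigma-\theta$. Since $L$ does not depend on the residual volatility, the lemma applies and gives $G\le\delta^2/2\sigma^2$.

*Upper bound with exponent $\kappa/(\kappa-1)$.* Fix $\zeta_-<b''<b'<b$. Let $\kappa'>1$ be the zero of $\Lambda_{b'}$, let $g=\Lambda_{b'}'(\kappa')>0$, and let $0<\varepsilon<g$. For an integer $T$, let $I_j$ be empty for $j<T$, and otherwise let
$$I_j=\{\zeta<b'\text{ on }[j-T,j],\ M(j)\ge e^{(g-\varepsilon)T}M(j-T)\}.$$
Markov's inequality with exponent $\kappa'$ gives
$$P(I_j)\le Ce^{-\kappa'(g-\varepsilon)T}. \tag{7.3}$$

The expectation $E[M(T)^{\kappa'};\tau_{b'}>T]$ is bounded below, for starting points in compact subsets of $[\zeta_-,b')$. Chernoff's bound, with exponents near $\kappa'$, shows that the part due to $|\log M(T)-gT|>\varepsilon T$ tends to $0$. Let $j=\lceil t\rceil+T$ and $F=I_j\cap\{\zeta<b'\text{ on }[t,j]\}$. The interval $[t,\lceil t\rceil]$ costs only a constant factor. So for $\zeta(t)\le b''$ and large $T$,
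$$E[M(j);F\mid\mathcal F_t]\ge c\,M(t)\,e^{-(\kappa'-1)(g+\varepsilon)T}. \tag{7.4}$$

We now verify the hypothesis of Lemma 5.2 for $M^\delta$. The process $U=M^\delta u_{m+\delta}(\zeta)$ is a supermartingale, and $u_{m+\delta}$ is nonincreasing in $\zeta$. The value $u_m$ is finite and convex in the return below $m_\infty$. Hence $u_{m+\delta}\le e^\ell+C\delta$, and $u_{m+\delta}(b'')\le e^\ell$ for small $\delta$. This settles the case $\zeta(t)>b''$.

Let $\zeta(t)\le b''$ and $t\le\tau\le\varrho_t$. On the event $F'=\{\tau\le j,\ \zeta(\tau)<b'\}$ we have $u_{m+\delta}(\zeta(\tau))\ge u_m(b')>1$, so $M^\delta(\tau)\le(1-c)U(\tau)$. This event belongs to $\mathcal F_\tau$ and contains $F$. Optional stopping and (7.4) give
$$\begin{aligned}E[M^\delta(\tau)\mid\mathcal F_t]&\le U(t)-cE[U(\tau);F'\mid\mathcal F_t]\\&\le U(t)-cE[U(j);F\mid\mathcal F_t]\\&\le M^\delta(t)\big(e^\ell+C\delta-ce^{-(\kappa'-1)(g+\varepsilon)T}\big).\end{aligned}$$
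Choose the largest integer $T$ for which the last factor is at most $e^\ell$. Lemma 5.2 and (7.3) give
$$G\le C\,\delta^{\frac{\kappa'}{\kappa'-1}\cdot\frac{g-\varepsilon}{g+\varepsilon}} .$$
Let $\varepsilon\downarrow0$ and then $b'\uparrow b$, so that $\kappa'\to\kappa$.

*Range of the exponent.* Neither $m$ nor $b$ depends on $\sigma$. So $\kappa$ decreases continuously to $1$ as $\sigma\to\infty$. As $\ell_1\to0$, the interval $[\zeta_-,\zeta_+]$ shrinks while the coefficients in (3.6) stay bounded. For small $\ell_1$ and small $\sigma$, we therefore have $\Lambda_b(2)<0$, that is, $\kappa>2$. □

### 7.3. An Example

Take $a=0.04$, $\alpha=2\%$, and a round-trip cost of $1\%$ on the core stock. Then $y^*=1/2$ and $y_-\approx0.423$, and trading costs reduce the core growth rate by about $0.012\%$ a year.

Consider a new asset with $\beta=1$. If its round-trip cost is $1\%$ or more, its hurdle is exactly $2\%$, however large that cost is. If it trades freely, its hurdle is $ay_-\approx1.69\%$. The liquidity premium at entry is thus about $0.31\%$ a year, some twenty-five times the growth lost on the whole core.
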